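# A Single Fluctuating Degree Can Make Consensus Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equal-neighbor consensus algorithm on undirected, $B$-connected graphs with $n$ nodes converges in polynomial time if every node has a fixed degree. We ask what happens when $k\ge1$ nodes are exempt from this condition and may take any degree up to $\Delta$. For large $n$, $\Delta\ge5$ and $k\Delta B\le n$, we show that the worst-case convergence time is at least $B\exp(c\sqrt{nk\Delta B})$, where $c>0$ is an absolute constant. We also prove an upper bound. In the same range, its exponent has the same order whenever $k$, $\Delta$, or the degrees of the remaining nodes are bounded, and is within a logarithmic factor otherwise. In particular, on graphs that are connected at every step, one exempt node raises the worst-case time to $2^{\Theta(n)}$. If the degree of that node is at most five, the worst-case time is $\exp(\Theta(\sqrt n))$. The same estimates hold for hitting times of the associated random walks.

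## I. Introduction

In a consensus algorithm, the nodes of a network approach a common value by repeated local averaging. Such algorithms converge even when the links change arbitrarily, as long as the network is connected often enough [1], [2]. The time that they need is much more sensitive to these changes.

For the rule that weights all neighbors equally, Olshevsky and Tsitsiklis [3] identified the degrees as the source of this sensitivity. Convergence takes polynomial time if each node keeps its degree, and it can take exponential time if the nodes exchange degrees. In their slow example, every node changes its degree at some time. This leaves open how many nodes have to fluctuate before the polynomial bound fails.

We show that one node is enough, and we determine how much delay it can cause. With a single fluctuating node of degree at most $\Delta$, where $5\le\Delta\le n$, the worst-case convergence time on connected graphs is $\exp(\Theta(\sqrt{n\Delta}))$.

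### A. Model, notation, and background

All graphs are undirected, have node set $\{1,\dots,n\}$ with $n\geq2$, and have a self-loop at each node. For a sequence $G(0),G(1),\dots$, let $N_i(t)$ be the set of neighbors of $i$ in $G(t)$, including $i$ itself, and let $d_i(t)=|N_i(t)|$. A node on a cycle therefore has degree 3. The algorithm is

$$x_i(t+1)=\frac1{d_i(t)}\sum_{j\in N_i(t)}x_j(t),$$

which we write as $x(t+1)=A(t)x(t)$.

A *block* is a set of times $\{bB,\dots,(b+1)B-1\}$, with $b\geq0$ an integer. The sequence is *$B$-connected* if the union of its graphs over each complete block is connected. Put $S(x)=\max_i x_i-\min_i x_i$, and note that $S(x(t))$ is nonincreasing. A sequence of length $T$ *achieves $\epsilon$-consensus* if $S(x(T))\le\epsilon S(x(0))$ for every $x(0)$.

Let $0\le k<n$ and $2\le\Delta\le n$. We call a sequence *$(k,\Delta)$-fluctuating* if there is a set $F$ of $k$ nodes such that:

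- each $v\in F$ satisfies $d_v(t)\le\Delta$ for all $t$;
- for each $i\notin F$ there is an integer $d_i\le n$ with $d_i(t)\in\{1,d_i\}$ for all $t$.

The nodes outside $F$ are called *steady*. The case $k=0$ is the setting of [3], where a length of $B+4n^3B\ln(2n/\epsilon)$ is shown to achieve $\epsilon$-consensus.

### B. Our results

Section II establishes the following upper bound.

**Theorem 1.** *For a $B$-connected, $(k,\Delta)$-fluctuating sequence, put*

$$q=\min\Big\{k,\ \Delta,\ \max_{i\notin F}d_i\Big\},\qquad \Lambda=k\Delta B\ln(1+q),\qquad R=15\Lambda+7\sqrt{n\Lambda}.$$

*If $0<\epsilon<1$ and the length of the sequence is at least $B+2n^3Be^{R}\ln(n/\epsilon)$, then $\epsilon$-consensus is achieved.*

For $k=0$ we have $R=0$, which recovers the bound of [3]. In Section III we derive consequences for random walks. In Section IV we prove the lower bound.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $k\ge1$, $\Delta\ge5$ and $k\Delta B\le n$. Then some $B$-connected, $(k,\Delta)$-fluctuating sequence of length at least $B\exp(c\sqrt{nk\Delta B})$ fails to achieve $(1/2)$-consensus. In this sequence, every steady node has degree exactly 3 at all times.*

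Let $T(n,k,\Delta,B)$ be the least length at which all $B$-connected, $(k,\Delta)$-fluctuating sequences achieve $(1/2)$-consensus. The two theorems give the following.

**Corollary 3.** *In the parameter range of Theorem 2, if $k$ or $\Delta$ is bounded by a constant, then*

$$T(n,k,\Delta,B)=B\exp\big(\Theta(\sqrt{nk\Delta B})\big).$$

*The same formula holds for all $k$ and $\Delta$ in that range if the worst case is taken over sequences whose steady degrees are at most a constant $d\ge3$.*

Thus $T(n,1,n,1)=2^{\Theta(n)}$ and $T(n,1,5,1)=\exp(\Theta(\sqrt n))$. The lower bound in the second statement uses only cycles and figure-eights, with the crossing always at the same node. For $B=1$ and $\Delta=5$, the exponent $\sqrt{nk}$ grows to order $n$ as the number of fluctuating nodes grows to $n/5$.

When $k$, $\Delta$ and the steady degrees are all unbounded, our two exponents differ by a factor $O(\ln(1+q))$, and we do not know which is closer to the truth. We make no sharpness claim for $k\Delta B>n$, and we have not optimized the constants.

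### C. Previous work

The closest work is [3], whose exponential example is due to Cao, Spielman, and Morse. Avin, Koucký, and Lotker [4] obtained exponential hitting times on a related sequence of stars. In both constructions, linearly many nodes change degree. When the stationary distribution is fixed, the polynomial estimates have been sharpened and extended by Sauerwald and Zanetti [5], Shimizu and Shiraga [6], and Charron-Bost [7].

Less is known when the stationary distribution varies. Chazelle's bound on the $s$-energy [8] covers all undirected sequences, but it is exponential in $n$ however few nodes fluctuate. Charron-Bost [7] bounds the convergence rate by a singular value times a factor that measures the one-step change of the stationary distribution. On slowly mixing graphs, this product exceeds 1 once a single degree changes by a constant factor. Saloff-Coste and Zúñiga showed that kernels with nearly uniform stationary measures can fail to be quantitatively stable [9]. They also studied local perturbations of symmetric kernels, and proved quadratic merging times for certain perturbed edges that travel around a cycle [10]. Theorem 2 shows that a local perturbation can have a far larger effect when the rest of the graph may be rewired.

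Our upper bound uses three existing ideas. The first is the variance weighted by a time-dependent probability vector, from Touri and Nedić [11] and Nedić and Liu [12]. The second is to consider the first time at which a cut is crossed, as in [3] and [13]. The third is a logarithmic potential, whose increment is the expression in the Donsker–Varadhan variational formula [14]. To our knowledge, neither a superpolynomial example with a bounded number of fluctuating nodes nor a subexponential upper bound for that case was previously available.

## II. Proof of Theorem 1

The weighted variance of [11], [12] decreases quickly when all of its weights are reasonably large. These weights are the distributions of a random walk. We show that they are large enough during at least half of the blocks.

Fix a sequence as in Theorem 1. Set $w_i=d_i$ for steady nodes. For $v\in F$, set $w_v=\Delta$ if $q=\Delta$, and $w_v=1$ otherwise. Define positive probability vectors by

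$$\mu(0)=\frac{w}{\sum_i w_i},\qquad \mu(t+1)^T=\mu(t)^TA(t).$$

Let $\delta_i(t)=d_i$ for steady $i$, and $\delta_v(t)=d_v(t)$ for $v\in F$. Put $h_i(t)=\mu_i(t)/\delta_i(t)$ and $u_i(t)=\ln h_i(t)$. Then

$$\mu_i(t+1)=\delta_i(t)\,[A(t)h(t)]_i. \tag{1}$$

This is trivial if $i$ is isolated. Otherwise it holds because $\delta_j(t)=d_j(t)$ for all $j\in N_i(t)$.

For a vector $y$, let $\gamma_i(y,t)=\max_{j\in N_i(t)}y_j-y_i\ge0$. We use the functions

$$\varphi(s)=e^s-1-s,\qquad \psi(\gamma)=\min_a\,[\varphi(a)+\varphi(a+\gamma)]=2\ln\cosh(\gamma/2).$$

For $\gamma\ge0$ and $\psi=\psi(\gamma)$, inverting the last expression gives $\gamma=\psi+2\ln(1+\sqrt{1-e^{-\psi}})$. Hence

$$\psi(\gamma)\le\gamma\le\psi(\gamma)+2\sqrt{\psi(\gamma)}. \tag{2}$$

The first lemma says that differences in $u$ across edges increase the potential $\Phi(t)=\sum_i w_i\ln\mu_i(t)$, and that the fluctuating nodes can offset only a limited part of this increase.

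**Lemma 4.** *For every $t$,*

$$\Phi(t+1)-\Phi(t)\ge\sum_i\psi\big(\gamma_i(u(t),t)\big)-6k\Delta\ln(1+q).$$

*Proof.* We suppress $t$ and write $\gamma_i=\gamma_i(u(t),t)$. For $j\in N_i$, put $s_{ij}=u_j-\ln[Ah]_i$. By (1), $\Phi(t+1)-\Phi(t)=-\sum_iw_is_{ii}$. Since $s_{ii}=0$ at an isolated node, we may replace $w_i$ in this sum by $d_i(t)$ at every steady node. We also have

$$\sum_{j\in N_i}(e^{s_{ij}}-1)=0,\qquad \sum_{i\in U}\ \sum_{j\in N_i\cap U}(s_{ij}-s_{ii})=0 \tag{3}$$

for every node $i$ and every set of nodes $U$. The second identity holds because $s_{ij}-s_{ii}=u_j-u_i$ is antisymmetric. Finally, if $\gamma_i>0$, then some neighbor $j\ne i$ has $s_{ij}=s_{ii}+\gamma_i$.

Suppose first that $q=\Delta$. Taking $U$ to be the set of all nodes in (3), we get

$$-\sum_i d_i(t)s_{ii}=\sum_i\sum_{j\in N_i}\varphi(s_{ij})\ge\sum_i\psi(\gamma_i).$$

For $v\in F$ we have $\mu_v(t+1)\ge\mu_v(t)/\Delta$, so that $s_{vv}\le\ln\Delta$. Replacing $d_v(t)$ by $w_v=\Delta$ therefore costs at most $k\Delta\ln\Delta$ in total, which proves this case.

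Now suppose that $q<\Delta$. For a steady node $i$, let $b_i=|N_i\cap F|$. Then $b_i\le q$ and $\sum_{i\notin F} b_i\le k\Delta$. Taking $U$ to be the set of steady nodes in (3), we get $-\sum_{i\notin F}d_i(t)s_{ii}=\sum_{i\notin F}J_i$, where

$$J_i=\sum_{j\in N_i\setminus F}\varphi(s_{ij})+\sum_{j\in N_i\cap F}(e^{s_{ij}}-1)-b_is_{ii}.$$

We claim that

$$J_i\ge\psi(\gamma_i)-4b_i\ln(1+q). \tag{4}$$

For $b_i=0$, this follows from the definition of $\psi$. So let $b=b_i\ge1$ and $a=s_{ii}$. The terms of the first sum are nonnegative, and those of the second are at least $-1$. If $\gamma_i=0$, then

$$J_i\ge\varphi(a)-b-ba\ge-(b+1)\ln(b+1),$$

by minimizing over $a$. If $\gamma_i>0$, take a neighbor $j\neq i$ with $s_{ij}=a+\gamma_i$. Whichever sum contains its term, that term is at least $s_{ij}-1$, because $e^s\ge2s$. Therefore

$$J_i\ge\varphi(a)+(a+\gamma_i-1)-b-ba\ge\gamma_i-b\ln b-2.$$

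In both cases, (4) follows from (2) and $1\le b\le q$.

For $v\in F$, we have $[Ah]_v\ge e^{\gamma_v}h_v/\Delta$, so $-w_vs_{vv}\ge\psi(\gamma_v)-\Delta$. Summing over all nodes, the total loss is at most $4k\Delta\ln(1+q)+k\Delta\le6k\Delta\ln(1+q)$. ∎

The next lemma bounds the spread of a vector by the differences across at most $n-1$ edges of a block. We will apply it to both $u$ and $x$.

**Lemma 5.** *Let $y(t)$ be vectors indexed by the times of a block that starts at $t_0$, and let $U_\theta(t)=\{i:y_i(t)>\theta\}$. Let $Y\subset\mathbb R$ be a finite union of intervals, of total length $|Y|$. Suppose that $U_\theta(t+1)=U_\theta(t)$ whenever $\theta\notin Y$, the times $t$ and $t+1$ lie in the block, and no edge of $G(t)$ leaves $U_\theta(t)$. Then there is a set $I$ of at most $n-1$ pairs $(i,t)$, with $t$ in the block, such that*

$$S(y(t_0))\le|Y|+\sum_{(i,t)\in I}\gamma_i(y(t),t).$$

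*Proof.* As $\theta$ ranges over $[\min_i y_i(t_0),\max_i y_i(t_0))$, the set $U_\theta(t_0)$ takes at most $n-1$ values, each nonempty and proper. For each value $U$, let $t_U$ be the first time in the block at which an edge leaves $U$. Choose such an edge $\{i_U,j_U\}$, with $i_U\notin U$ and $j_U\in U$. Let $I$ be the set of pairs $(i_U,t_U)$.

If $\theta\notin Y$ and $U_\theta(t_0)=U$, then $U_\theta(t_U)=U$ by induction. Hence $y_{i_U}(t_U)\le\theta<y_{j_U}(t_U)$. The range of $\theta$ is thus covered by $Y$ and the intervals $[y_i(t),\,y_i(t)+\gamma_i(y(t),t)]$ with $(i,t)\in I$. ∎

Call a block *good* if $h_i(t)\ge n^{-2}e^{-R}$ for every node $i$ and every time $t$ in it.

**Lemma 6.** *For every $M\geq1$, at least half of the first $M$ blocks are good.*

*Proof.* Among probability vectors, $\mu(0)$ maximizes $\sum_iw_i\ln\mu_i$. So $\Phi(MB)\le\Phi(0)$. By Lemma 4, the nonnegative quantity

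$$E=\sum_{t\text{ in the block}}\ \sum_i\psi\big(\gamma_i(u(t),t)\big)$$

has average at most $6\Lambda$ over the first $M$ blocks. At least half of these blocks therefore have $E\le12\Lambda$. Fix one of them, starting at $t_0$.

By (1), $u_i(t+1)=\ln[A(t)h(t)]_i$ at steady nodes. At a node of $F$, these two numbers differ by at most $\ln\Delta$. Let $Y$ be the union of the closed intervals between the two numbers, over the nodes of $F$ and the times $t$ with $t$ and $t+1$ in the block. Then $|Y|\le kB\ln\Delta$. Averaging within a set that no edge leaves cannot move a value across $\theta$, so Lemma 5 applies to $u$. With (2) and the Cauchy–Schwarz inequality, it gives

$$S(u(t_0))\le kB\ln\Delta+E+2\sqrt{nE}.$$

Some node has $\mu_i(t_0)\ge1/n$, so $\max_iu_i(t_0)\ge-2\ln n$. Moreover, $\min_iu_i$ decreases by at most $k\ln\Delta$ in each step. Throughout the block, therefore,

$$\min_iu_i(t)\ge-2\ln n-2kB\ln\Delta-12\Lambda-2\sqrt{12n\Lambda}\ge-2\ln n-R,$$

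where we used $2kB\ln\Delta\le3\Lambda$. ∎

*Proof of Theorem 1.* The sequence contains $M\ge2n^3e^R\ln(n/\epsilon)$ complete blocks. Let $T=MB$. The reversed sequence $G(T-1),\dots,G(0)$ satisfies the same hypotheses. Define $\mu$ for this reversed sequence, and set $\pi(t)=\mu(T-t)$. Then $\pi(t)^T=\pi(t+1)^TA(t)$ and $\pi_i(T)\ge n^{-2}$. By Lemma 6, there are at least $M/2$ blocks throughout which

$$\pi_i(t+1)/d_i(t)\ge n^{-2}e^{-R}\qquad\text{for all }i. \tag{5}$$

The mean $\bar x=\pi(t)^Tx(t)$ does not depend on $t$. Put $V(t)=\sum_i\pi_i(t)(x_i(t)-\bar x)^2$, so that $V(t)\le S(x(t))^2/4$. Expanding the squares gives

$$\begin{aligned}V(t)-V(t+1)&=\sum_i\frac{\pi_i(t+1)}{d_i(t)}\sum_{j\in N_i(t)}\big(x_j(t)-x_i(t+1)\big)^2\\&\ge\frac12\sum_i\frac{\pi_i(t+1)}{d_i(t)}\,\gamma_i(x(t),t)^2.\end{aligned}$$

In particular, $V$ is nonincreasing.

Consider a block that starts at $t_0$ and satisfies (5). Apply Lemma 5 to $x$ with $Y=\emptyset$, followed by Cauchy–Schwarz. This yields

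$$V(t_0)-V(t_0+B)\ge\frac{e^{-R}}{2n^3}S(x(t_0))^2\ge\frac{2e^{-R}}{n^3}V(t_0).$$

It follows that $V(T)\le\exp(-Me^{-R}/n^3)V(0)\le(\epsilon/n)^2V(0)$. Finally,

$$S(x(T))^2\le2n^2V(T)\le2\epsilon^2V(0)\le\epsilon^2S(x(0))^2.\qquad∎$$

## III. Markov chain interpretation

Consider the random walk that moves at time $t$ to a uniformly chosen member of its neighborhood in $G(t)$. Its $T$-step transition matrix is $P=A(0)\cdots A(T-1)$. The total variation distance between rows $i$ and $j$ of $P$ is the maximum of $[Px]_i-[Px]_j$ over $x\in\{0,1\}^n$. As observed in [3], all of these distances are at most $\epsilon$ if and only if the reversed sequence achieves $\epsilon$-consensus.

Theorem 1 therefore bounds the time that the walk needs to forget its starting point. With Lemma 6, it also bounds hitting times.

**Corollary 7.** *On an infinite sequence that satisfies the hypotheses of Theorem 1, the expected time for the walk to reach any given node, from any starting node, is at most $Bn^{O(1)}e^{3R}$.*

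*Proof.* Let $\eta=e^{-R}/(2n^2)$ and $M=1+\lceil2n^3e^R\ln(n/\eta)\rceil$. From time $MB$ on, the law of the walk from any starting node is within total variation distance $\eta$ of $\mu(t)$. By Lemma 6, at least $M+1$ of the first $2M+1$ blocks are good. So there is a time $t\in[MB,2MB]$ at which $\mu_z(t)\ge2\eta$ for every $z$.

The walk thus visits any given node within $2M+1$ blocks with probability at least $\eta$. The argument can be restarted at any block boundary, so the expected hitting time is at most $(2M+1)B/\eta$. ∎

## IV. A counterexample

We prove the following statement about walks. By Section III, reversing its sequence proves Theorem 2. The reversed sequence is $B$-connected because any $B$ consecutive graphs include a connected one.

**Proposition 8.** *Under the hypotheses of Theorem 2, there is a $(k,\Delta)$-fluctuating sequence of length $T\ge B\exp(c\sqrt{nk\Delta B})$ in which all steady nodes always have degree 3 and $G(t)$ is connected whenever $B$ divides $t$. For this sequence, there are two nodes such that:*

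1. *the walks started at these nodes have laws at total variation distance at least $4/5$ at time $T$;*
2. *with probability at least $4/5$, the walk from the first node does not visit the second by time $T$.*

Part 2 gives the lower bound on hitting times that corresponds to Corollary 7.

The idea is to keep two walks on opposite sides of the graph. Each node is given a *level*, which certifies that the probability of finding a walk there is exponentially small in that level. The two sides meet only at very high levels. A chain of nodes with closely spaced levels keeps each side connected, and its certificates deteriorate only slowly. Meanwhile the $k$ fluctuating nodes, which we call *pumps*, move other nodes from level 0 to high levels. They do this fast enough to supply a new chain before the old one wears out.

**Parameters.** Throughout, $n$ is sufficiently large. Let $m$ be the largest even integer not exceeding $\min\{\Delta-1,n/50\}$. Then $m\ge4$ and $m\ge\Delta/60$. Set

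$$\beta=e^{1/1000},\qquad \kappa=\frac{m+1}3,\qquad K=\lfloor\log_\beta\kappa\rfloor,$$

$$\rho=\frac n{k\Delta B},\qquad Q=40\lceil\sqrt\rho\,\rceil,\qquad L=\Big\lfloor\frac n{1000Q}\Big\rfloor.$$

Since $\rho\ge1$, we have

$$\frac n{2000}\le LQ\le\frac n{1000},\qquad L\ge\frac{\sqrt{nk\Delta B}}{160000},\qquad 510\le K\le L-6. \tag{6}$$

We will need the two inequalities

$$\frac{2+\beta^{-22}}3\le\beta^{-7},\qquad \frac{1+2\beta^{-35}}3\le\beta^{-23}. \tag{7}$$

To check them, put $z=1/1000$ and use $e^s\le1+s+s^2$ for $|s|\le1$. This gives $2\beta^7+\beta^{-15}\le3-z+323z^2\le3$ and $\beta^{23}+2\beta^{-12}\le3-z+817z^2\le3$.

**Sides.** Divide the steady nodes as evenly as possible into a left side and a right side. At any time, all pumps belong to the same side. A pump is either *working* or *idle*, and an idle pump has level $L$.

Initially, each side contains a *frame*, which consists of:

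- three *guards* of level $|r|/Q$, for each integer $r$ with $|r|\le2LQ$;
- a *station* holding 14 pairs of nodes of level $j+35$, for each $j=0,\dots,L-1$.

The frame has $Z=3(4LQ+1)+28L\le13LQ$ nodes. The other steady nodes of the side are *reserves* and have level 0.

**Passes.** A *pass* uses one working pump and $7m$ reserves from its side. These reserves are split into groups $X_0,\dots,X_6$ of size $m$, and $X_a$ is assigned level $K+a$. The pass consists of rounds $j=0,\dots,L-1$, each of two time steps. In each step, the neighbors of the pump are a prescribed set of *partners*.

1. In the first step of round $j$, the partners are the nodes of $X_{j\bmod7}$, which have level $K+j$. After the step, they are assigned level $K+j+7$.
2. In the second step, the partners are a pair taken from station $j$. After the step, this pair is assigned level $j+22$ and put into station $j-13$. If $j<13$, it is assigned level 0 instead.

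After the last round, all seven groups have levels between $K+L$ and $K+L+6$. We use 26 of their nodes to give one pair to each of the stations $L-13,\dots,L-1$, lowering their levels to those of the stations. The remaining $7m-26\ge m/2$ nodes are *finished* and keep their levels. The pump becomes idle.

**Epochs.** Put

$$D=\lceil2Z/m\rceil,\qquad \sigma=\lceil L/k\rceil,\qquad \tau=2(D\sigma+L).$$

Divide time into *epochs* of $\tau$ steps. The pumps belong to the left side in even epochs and to the right side in odd epochs.

The side holding the pumps performs $D$ passes. For $a=0,\dots,D-1$, pass $a$ begins $2a\sigma$ steps into the epoch and uses pump $a\bmod k$. Since $k\sigma\ge L$, this pump is idle when it is needed.

At the end of the epoch, the side is *renewed*. It has at least $Dm/2\ge Z$ finished nodes, and $Z$ of them become its new frame, with the levels specified above. All of its other steady nodes become reserves of level 0. The pumps then move to the other side.

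**Graphs.** On each side, *cell* $r$ consists of its three guards and, if $r=Q\ell$ for an integer $\ell\ge0$, all other nodes of level $\ell$ that are not working pumps. Apart from the guards, all levels are integers in $[0,2L]$, so every node except the working pumps lies in a cell. The nodes of a cell are arranged in a path whose two ends are guards.

A working pump is inserted into the path of its partners' cell, with a partner on either side of it. If it has $m$ partners, the other $m-2$ are removed from the path and paired up, and each pair forms a triangle with the pump.

If $B$ does not divide $t$, we close each path into a cycle by joining its ends.

If $B$ divides $t$, we call the step a *linking step*, and we join all the paths into a single cycle. The cyclic order lists the left cells by increasing $r$, and then the right cells by increasing $r$. An independent fair coin decides whether all the paths are traversed forward or backward. Each end guard is thus joined to a guard of the preceding cell or of the following cell, each with probability $1/2$.

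The graph is connected at linking steps. Steady nodes always have degree 3, and pumps have degree 3 or $m+1\le\Delta$. The coins are the only randomness in the construction, and they do not affect the levels or the roles of the nodes.

**Lemma 9.** *The construction never runs out of reserves or station pairs. Any $2\tau$ consecutive steps contain at most $500LQ^2$ linking steps.*

*Proof.* Since $k\le n/5$, each side has at least $0.4n-1$ steady nodes. It needs

$$Z+7mD\le15Z+7m\le0.195n+0.14n$$

of them, so there are enough reserves.

A pass that takes a pair from station $j$ in its round $j$ replaces that pair by the end of its round $\min\{j+13,L-1\}$. Distinct passes start in distinct rounds, so a station lends at most one pair per round. At most 13 pairs are therefore missing when a new one is requested.

Finally, $D\le(26LQ+m)/m\le3n/\Delta$. Hence

$$\frac{\tau}{B}\le6\rho L+\frac{6n}{\Delta B}+2L\le8\rho L+\frac{6n}5.$$

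The number of linking steps in question is at most $2\tau/B+1\le16\rho L+3n$. This is less than $500LQ^2$, because $Q^2\ge1600\rho$ and $n\le2000LQ\le50LQ^2$. ∎

Now start a walk at a reserve of one side. We *stop* the walk if it steps to the other side. We also stop it if, when its side is renewed, it is at a pump or at a node of the new frame. Let $p_i(t)$ be the probability, over both the coins and the walk, that the walk has not been stopped and is at node $i$ at time $t$. This probability is zero at nodes of the other side.

Put $g=1/(1000Q)$. Let $\omega(t)=\exp(g^2s(t))$, where $s(t)$ counts the linking steps since the walk's side was last renewed, or since time 0 if it has not been renewed. A side is renewed at least every $2\tau$ steps, so Lemma 9 gives

$$1\le\omega(t)\le\beta^{L/2}. \tag{8}$$

Define $f_t(\ell)=m\,\omega(t)\beta^{-\ell}$.

**Lemma 10.** *On the walk's side, every node of level $\ell$ satisfies $p_i(t)\le f_t(\ell)$. A working pump $v$ satisfies $p_v(t)\le\kappa f_t(K+j+22)$ at the start of round $j$ of its pass, and $p_v(t)\le\kappa f_t(K+j)$ between the two steps of that round.*

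*Proof.* We use induction on $t$, and first check the reassignments that occur between steps.

Lowering a level only weakens the claim. Also,

$$f_t(K+22)\ge(m/\kappa)\beta^{-22}>1,$$

so the claims for reserves, and for the groups and the pump at the start of a pass, are trivial. A new frame has probability zero, by the stopping rule and the choice of starting node. Pumps that arrive from the other side also have probability zero. In particular, the claims hold at time 0 and after each renewal.

It remains to check one step of the walk. Write $f=f_t$. Each node sends an equal share of its probability to each of its neighbors, itself included. Since $f_{t+1}\ge f$ between renewals, it is enough to prove the new bounds in terms of $f$, except in the second case below.

*Nodes adjacent only to their own level.* Consider a node of level $\ell$ that is neither a working pump, nor a partner, nor an end guard at a linking step. Its three neighbors have level $\ell$ and degree 3. Its bound $f(\ell)$ is preserved.

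*End guards at a linking step.* The coin is independent of the current position of the walk. An end guard of level $\ell$ therefore receives at most

$$\frac13\left(2f(\ell)+\frac{f(\ell-1/Q)+f(\ell+1/Q)}2\right)=\frac{2+\cosh g}3f(\ell)\le e^{g^2}f(\ell)=f_{t+1}(\ell).$$

The estimate also holds for $r=0$, where both adjacent cells have a higher level, and for $|r|=2LQ$, where one adjacent cell has probability zero.

*First step of round $j$.* Put $\theta=f(K+j)$. The pump has degree $3\kappa$ and sends at most $\theta\beta^{-22}/3$ to each neighbor. The other two neighbors of a partner have level $K+j$ and degree 3. By (7), each partner receives at most

$$\theta\,\frac{2+\beta^{-22}}3\le\theta\beta^{-7}=f(K+j+7).$$

The pump receives at most $(m+1)\theta/3=\kappa\theta$, as required.

*Second step of round $j$.* Again put $\theta=f(K+j)$. The pump now has degree 3 and probability at most $\kappa\theta$. Its two partners, and their other neighbors, have probability at most $f(j+35)\le\kappa\theta\beta^{-35}$, because $\beta^K\le\kappa$. By (7), the pump and each partner receive at most

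$$\kappa\theta\,\frac{1+2\beta^{-35}}3\le\kappa\theta\beta^{-23}=\kappa f(K+j+23).$$

This is the bound required of the pump at the start of round $j+1$. Since $\kappa\le\beta^{K+1}$, it is at most $f(j+22)$, which is the bound required of the partners. For $j=L-1$, it is also at most $f(L)$, which is the bound required of an idle pump. ∎

*Proof of Proposition 8.* The walk can cross to the other side only from one of two guards of level $2L$. Just before a renewal, all finished nodes and all pumps have level at least $L$. By Lemma 10 and (8), the probability that the walk is stopped in any given step, including a renewal at the end of that step, is at most

$$(n+1)\,m\,\beta^{-L/2}\le n^2\beta^{-L/2}.$$

Let $T=\lfloor\beta^{L/2}/(10n^2)\rfloor$. Start one walk at a left reserve and another at a right reserve. Each is stopped by time $T$ with probability at most $1/10$. We can therefore fix the outcomes of the coins so that the two stopping probabilities sum to at most $1/5$. This gives a deterministic graph sequence.

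Let $U$ be the left side at time $T$. A walk that has not been stopped is still on its own side. So, for the walks run without stopping, the probabilities of being in $U$ at time $T$ differ by at least $4/5$. This proves part 1. Steady nodes never change sides, which proves part 2.

Finally, (6) gives $\beta^{L/2}\ge\exp\big(\sqrt{nk\Delta B}/(3.2\cdot10^8)\big)$. Since $B\le n$, we obtain $T\ge B\exp(c\sqrt{nk\Delta B})$ with $c=10^{-9}$ for all sufficiently large $n$. ∎
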